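\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}

\title[Transferring moment relations]{Transferring moment relations from the free Jacobi process to other pairs of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several relations between the moments of polynomials in two orthogonal projections were first found for a liberated pair $(P,U_tQU_t^{\star})$, where $U_t$ is a free unitary Brownian motion, and were later extended to all pairs. We ask when such an extension is automatic. Assume that $P,Q$ have traces in $(0,1)$ and that the Cauchy transform of $PQP$ is algebraic, as it is for matrices, and fix one time $0<t<\infty$. We prove that all the algebraic relations between Cauchy transforms of self-adjoint rational expressions in the liberated pair extend to every pair with the same traces if and only if $(P,Q)$ is neither free nor periodic. Periodicity is an explicit symmetry which requires one of the traces to be $1/2$. Within this class of initial pairs, a single spectral distribution with infinite support determines the time and, up to eight obvious changes of variables, the initial joint distribution and the characteristic polynomial of the expression. Both results follow from an algebraic independence theorem which we deduce from Ax's theorem. Without the algebraicity assumption, we obtain the same criterion for linear relations holding along an unbounded set of times.
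\end{abstract}

\maketitle

\section{Introduction}
Let $P,Q$ be orthogonal projections in a tracial $W^{\star}$-probability space $(\mathcal{A},\tau)$, and let $(U_t)_{t\geq0}$ be a free unitary Brownian motion (\cite{Bia}) which is free from $\{P,Q\}$. Set $Q_t:=U_tQU_t^{\star}$. The liberation process $(P,Q_t)$ of \cite{Voi} joins the given pair to a free one, and its angle operator $PQ_tP$ is the free Jacobi process. The spectral distribution of the latter was studied in \cite{BL}, \cite{DHH}, \cite{CK}, \cite{IU}, \cite{Ham} and more recently in \cite{DH2}.

Along the way, identities appeared which relate different polynomials in the two projections. The commutator of free projections is related to their angle operator in \cite{NS}, and the sum and the angle operator of liberated projections of trace $1/2$ are both described through $U_t$ in \cite{BL} and \cite{DHH}. Demni and Hamdi then showed in \cite{DH} that neither freeness nor Brownian motion is responsible for the relations between these operators: they hold for all pairs of projections. This suggests the following question.
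\begin{quote}
\emph{Is such an extension automatic? That is, must a moment relation satisfied by $(P,Q_t)$ be satisfied by every pair with the same traces?}
\end{quote}
A relation with this property will be called universal. By a moment relation we mean any algebraic identity between Cauchy transforms of self-adjoint polynomials, or of rational expressions, evaluated at non constant algebraic functions of one variable. Equalities in distribution are the simplest examples.

The answer is negative at both ends of the process. At $t=0$, the projections may for instance commute. At $t=\infty$ and for traces $1/2$, the operator $W=(2P-{\bf 1})(2Q_\infty-{\bf 1})$ is a Haar unitary, so that the real parts of $W$ and of $W^2$ have the same distribution, which is false for most pairs.

Our main result is that the answer is positive at every time in between, apart from two explicit exceptions. More precisely, assume that the traces lie in $(0,1)$ and that $PQP$ has an algebraic Cauchy transform, and fix $0<t<\infty$. Then all the relations satisfied by $(P,Q_t)$ are universal if and only if $(P,Q)$ is not free and is aperiodic (Theorem \ref{Transfer}). Aperiodicity holds as soon as both traces differ from $1/2$, and also when $P\leq Q$. For algebraic, non free and aperiodic initial pairs, we further prove a rigidity result: one spectral distribution with infinite support, of an unknown expression in an unknown liberated pair, determines the time, the initial joint distribution and the characteristic polynomial of the expression, up to exchanging the projections and taking complements (Theorem \ref{Rigidity}). The algebraicity assumption cannot be removed from the single time criterion. However, the criterion remains valid without it for linear relations which hold along an unbounded set of times (Theorem \ref{General}).

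The proofs start from two known descriptions. The first is Halmos' $2\times2$ model (\cite{Hal}), used by Aubrun (\cite{Aub}) to compute distributions of polynomials in free projections. The second is Hamdi's integration of the liberation flow (\cite{Ham}), which builds on \cite{IU} and involves one exponential. Ax's theorem (\cite{Ax}) on the exponential function then reduces any algebraic dependence to a linear one with rational coefficients. The main work is to show that such a dependence involves only two terms and comes from a symmetry (Theorem \ref{Indep}).

We are not aware of earlier work on the question above. The closest results concern a Haar unitary rather than $U_t$. Larsen (\cite{Lar}) proved, using the classification of finite simple groups, that a generic finitely supported unbiased random walk on $\mathbb{Z}$ is determined up to equivalence by its return probabilities, which are the moments of a Laurent polynomial in a Haar unitary (see \cite{BGM} for lattices of higher rank). For $U_t$, Corollary \ref{Unitary} below requires no genericity. In another direction, non commutative polynomials which are isospectral at all tuples of matrices are described in \cite{SV}.

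Here is the plan. Section 2 expresses all Cauchy transforms through one Herglotz function, and Section 3 proves the algebraic independence of its values. Sections 4 and 5 contain the transfer and the rigidity theorems. The last section deals with arbitrary initial pairs.

\section{Relating the moments of $p(P,Q)$ to those of $RS$}
Throughout, a \emph{pair} consists of two orthogonal projections with traces in $(0,1)$. As in \cite{DH}, we write
\begin{equation*}
R:=2P-{\bf 1},\quad S:=2Q-{\bf 1},\quad \alpha:=\tau(R),\quad \beta:=\tau(S).
\end{equation*}
The operator $Y:=(RS+SR)/2=2(P+Q-{\bf 1})^2-{\bf 1}$ commutes with $R$ and $S$. Let $\mu$ be its distribution, which is carried by $[-1,1]$. With $J(z):=(z^{-1}+z)/2$ and $I(z):=(z^{-1}-z)/2$, the Herglotz function of $RS$ is given on the unit disc $\D$ by
\begin{equation}\label{Herglotz}
H(z):=1+2\sum_{n\geq1}\tau[(RS)^n]z^n=I(z)\int\frac{\mu(dy)}{J(z)-y}.
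\end{equation}
It has real coefficients and positive real part. A word in $R,S$ is either a power of $RS$ or conjugate to $R$ or to $S$. Hence $(\alpha,\beta,H)$ determines the joint distribution of the pair.

Let $\mathcal{R}$ be the $\star$-algebra obtained from the polynomials in two abstract projections by inverting the polynomials in $Y$ without zeros in $[-1,1]$. Its elements, the \emph{rational expressions}, have the form
\begin{equation*}
p=f_0(Y)+f_1(Y)R+f_2(Y)S+f_3(Y)RS
\end{equation*}
with rational functions $f_j$ having no pole in $[-1,1]$, and they can be evaluated at any pair. Denote by $p[\epsilon,\epsilon']$ the value of $p$ at $R=\epsilon$, $S=\epsilon'$, where $\epsilon,\epsilon'=\pm1$, and by $p[y]$, $y\in[-1,1]$, its value at
\begin{equation}\label{Model}
R=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S=\begin{pmatrix}y&\sqrt{1-y^2}\\ \sqrt{1-y^2}&-y\end{pmatrix}.
\end{equation}
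The traces of $p[y]$ and of $p[y]^2$ are rational in $y$, and so is the \emph{characteristic polynomial} $\chi_p(y,\lambda):=\det(\lambda-p[y])$. For self-adjoint $p$, let $\sigma_p(y)$ be the sum of the Dirac masses at the two eigenvalues of $p[y]$, and set
\begin{equation*}
\ell_p:=\frac14\sum_{\epsilon,\epsilon'=\pm1}(\epsilon\alpha+\epsilon'\beta)\,\delta_{p[\epsilon,\epsilon']},\qquad G_p(\lambda):=\tau[(\lambda-p(P,Q))^{-1}].
\end{equation*}
Algebraic functions of $\lambda$ will be regarded as holomorphic functions on a disc, which we shrink whenever needed. The following is a form of Halmos' theorem.

\begin{pro}\label{Cauchy}
Let $p\in\mathcal{R}$ be self-adjoint. The distribution of $p(P,Q)$ is
\begin{equation}\label{Law}
\frac12\int\sigma_p(y)\,\mu(dy)+\ell_p.
\end{equation}
Moreover, on a disc contained in $\C\setminus\mathbb{R}$,
\begin{equation}\label{Gp}
G_p=\rho_p-\frac12\sum_je_j\frac{z_j'}{z_j}H(z_j).
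\end{equation}
Here $\rho_p$ is a rational function depending only on $p,\alpha,\beta$, the $z_j$ are distinct non constant algebraic functions with values in $\D\setminus\{0\}$, and the $J(z_j(\lambda))$ are the zeros of $\chi_p(\cdot,\lambda)$, with multiplicities $e_j$. The sum is empty if and only if $\chi_p$ does not depend on $y$.
\end{pro}
\begin{proof}
The identity
\begin{equation*}
\tau[f(P,Q)]=\frac12\int\mathrm{Tr}(f[y])\,\mu(dy)+\frac14\sum_{\epsilon,\epsilon'}(\epsilon\alpha+\epsilon'\beta)f[\epsilon,\epsilon']
\end{equation*}
holds for $f=R$, $S$ and $(RS)^n$, hence for all words since both sides are tracial. It extends to $\mathcal{R}$ by uniform approximation of the coefficients $f_j$, and $f=p^n$ gives \eqref{Law}.

Next, multiply $\chi_p$ by the least common denominator of its coefficients and factor the result as $c(\lambda)\prod_j(y-y_j(\lambda))^{e_j}$. No $y_j$ is constant, by minimality of the denominator. Besides, $y_j(\lambda)\notin[-1,1]$ for non real $\lambda$, because $p[y]$ is Hermitian. We may therefore write $y_j=J(z_j)$ with $0<|z_j|<1$. The Cauchy transform of $\sigma_p(y)$ is
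\begin{equation*}
\frac{\partial_\lambda\chi_p}{\chi_p}=\frac{c'}{c}+\sum_j\frac{e_jy_j'}{y_j-y},
\end{equation*}
and \eqref{Gp} follows from \eqref{Herglotz} and $zJ'(z)=-I(z)$.
\end{proof}

\begin{cor}\label{Equi}
Two self-adjoint elements $p,q\in\mathcal{R}$ have the same distribution at every pair with parameters $(\alpha,\beta)$ if and only if $\chi_p=\chi_q$ and $\ell_p=\ell_q$.
\end{cor}
\begin{proof}
The condition is sufficient by \eqref{Law}. Conversely, take the direct sum of \eqref{Model}, with a small weight $\varepsilon$, and of a fixed pair with parameters $(\alpha,\beta)/(1-\varepsilon)$. It shows that $\sigma:=\sigma_p(y)-\sigma_q(y)$ does not depend on $y$, and then \eqref{Law} gives $\sigma=2(\ell_q-\ell_p)$. Suppose that the integer $\sigma(\{c\})$ is not zero. For each of $y=\pm1$, the number $c$ is then a simple eigenvalue of at most one of $p[y]$ and $q[y]$. The eigenvalues of $p[\pm1]$ are the $p[\epsilon,\epsilon']$ with $\epsilon\epsilon'=\pm1$, and a double eigenvalue contributes nothing to $\ell_p$. Thus $|\sigma(\{c\})|\leq(|\alpha+\beta|+|\alpha-\beta|)/2<1$, a contradiction.
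\end{proof}

We can now make our question precise. A \emph{relation} is an identity
\begin{equation}\label{Relation}
\Phi(G_{p_1}\circ\varphi_1,\dots,G_{p_n}\circ\varphi_n)=0
\end{equation}
on a disc, where $p_1,\dots,p_n\in\mathcal{R}$ are self-adjoint, the $\varphi_i$ are non constant algebraic functions with values in $\C\setminus\mathbb{R}$, and $\Phi$ is a polynomial whose coefficients are algebraic functions of $\lambda$. It is \emph{linear} if $\Phi$ has degree at most one. A relation satisfied by a pair is \emph{universal} if it is satisfied by all the pairs with the same traces. For example, Theorem 1 of \cite{DH} is the universal linear relation
\begin{equation*}
G_{(P+Q-{\bf 1})^2}(\lambda)=2G_{PQP}(\lambda)-\frac1\lambda-\frac{\alpha+\beta}{2\lambda(\lambda-1)}.
\end{equation*}

\section{The free Jacobi process and algebraic independence}
Let $H_t$ be the Herglotz function of the pair $(P,Q_t)$ and set
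\begin{equation*}
V(z):=\frac{(\alpha+\beta)^2z}{(1-z)^2}-\frac{(\alpha-\beta)^2z}{(1+z)^2}=\frac{2\alpha\beta J(z)+\alpha^2+\beta^2}{I(z)^2}.
\end{equation*}
We use two results of Hamdi (\cite{Ham}, Propositions 2.1, 2.3 and 2.5). A pair is free if and only if $H^2=1+V$, and for any pair,
\begin{equation}\label{PDE}
\partial_tH_t=-\frac z2\,\partial_z\big(H_t^2-V\big).
\end{equation}
This equation is a triangular system of differential equations for the Taylor coefficients, so that $H_t$ and $H_0$ determine each other once $V$ is given.

Call a pair \emph{periodic} if $H$ and $V$ are both invariant under some rotation $z\mapsto\omega z$, $\omega\neq1$. A pair is thus \emph{aperiodic} when the exponents which occur in the Taylor series of $H-1$ or of $V$ have greatest common divisor $1$. Explicitly, this happens in the following cases:
\begin{itemize}
\item $\alpha\beta\neq0$;
\item exactly one of $\alpha,\beta$ vanishes, and $\tau[(RS)^n]\neq0$ for some odd $n$;
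\item $\alpha=\beta=0$ and $\gcd\{n\geq1:\tau[(RS)^n]\neq0\}=1$.
\end{itemize}
By uniqueness in \eqref{PDE}, the pair $(P,Q_t)$ is free, or invariant under a given rotation, if and only if $(P,Q)$ is.

Call a pair \emph{algebraic} if $H$ is an algebraic function. By \eqref{Gp}, this amounts to the algebraicity of $G_{PQP}$. Finally, a pair is \emph{admissible} if it is algebraic, non free and aperiodic. Pairs of matrices and commuting pairs are algebraic and non free, so they are admissible whenever $\alpha\beta\neq0$ or $\tau(RS)\neq0$. This covers all pairs with $P\leq Q$.

Define the following germs at $z=0$:
\begin{equation*}
K_t:=\sqrt{H_t^2-V},\quad K_t(0)=1,\qquad \Xi_t(z):=\Xi(z,K_t(z),H_t(z)),
\end{equation*}
where
\begin{equation*}
\Xi(z,k,h):=k^2J(z)+\alpha\beta+khI(z).
\end{equation*}
Note that $\Xi_t(z)\sim1/z$. If $h^2=k^2+V(z)$, then $(hI)^2=k^2(J^2-1)+2\alpha\beta J+\alpha^2+\beta^2$. It follows that
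\begin{equation}\label{Quadratic}
\Xi\cdot(2k^2J+2\alpha\beta-\Xi)=(k^2-\alpha^2)(k^2-\beta^2).
\end{equation}
Differentiating $(hI)^2$ in $z$, with $k$ fixed and $h$ regarded as a function of $(z,k)$, we also get $zh\,\partial_z(hI)=-k^2J-\alpha\beta$, whence
\begin{equation}\label{Deriv}
zh\,\partial_z\Xi=-k\,\Xi.
\end{equation}
The next proposition restates the computation of the characteristics of \eqref{PDE} in \cite{Ham}, Section 3, in the form we need.

\begin{pro}\label{Flow}
For every $t\geq0$, there is a conformal germ $\psi_t$ fixing $0$ such that
\begin{equation*}
K_t=K_0\circ\psi_t,\qquad e^{tK_t}\,\Xi_t=\Xi_0\circ\psi_t.
\end{equation*}
If $(P,Q)$ is algebraic and non free, then $K_t$ is not constant and $e^{tK_t}\Xi_t$ is algebraic over $\C(K_t)$.
\end{pro}
\begin{proof}
For small $z$, solve $\partial_t\phi_t=\phi_tH_t(\phi_t)$ with $\phi_0(z)=z$. Then $\phi_t'(0)=e^t$, and we let $\psi_t$ be the inverse germ. Equation \eqref{PDE} gives $\partial_tK_t+zH_t\partial_zK_t=0$, so that $K_t\circ\phi_t=K_0$. By \eqref{Deriv}, $\partial_t(\Xi_t\circ\phi_t)=-K_0\,\Xi_t\circ\phi_t$, which proves the second identity. Under the last assumptions, $K_0$ is non constant and $K_0,\Xi_0$ are algebraic. They therefore satisfy a non trivial polynomial equation, which we compose with $\psi_t$.
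\end{proof}

We also need Ax's theorem (\cite{Ax}, Theorem 3) in the following form: if $x_1,\dots,x_d$, $d\geq1$, are holomorphic on a disc and $\mathbb{Q}$-linearly independent modulo constants, then the field $\C(x_1,\dots,x_d,e^{x_1},\dots,e^{x_d})$ has transcendence degree at least $d+1$ over $\C$.

\begin{teo}\label{Indep}
For $1\leq j\leq r$, let $F_j$ and $V_j$ be the functions $H_{t_j}$ and $V$ of an admissible pair $(P_j,Q_j)$, where $t_j>0$, and let $z_j$ be a non constant algebraic function with values in $\D\setminus\{0\}$. If $F_1(z_1),\dots,F_r(z_r)$ are algebraically dependent over $\C(\lambda)$, then there exist $i\neq j$ and $\gamma\in\C\setminus\{0\}$ such that $z_j=\gamma z_i$ and, near $z=0$,
\begin{equation}\label{Link}
V_j(\gamma z)=V_i(z),\qquad t_j\big(F_j(\gamma z)-1\big)=t_i\big(F_i(z)-1\big).
\end{equation}
If moreover $V_i\neq0$, then $t_i=t_j$ and $\gamma=\pm1$.
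\end{teo}
\begin{proof}
Put $h_j:=F_j(z_j)$. Continue the germs $K_{t_j}$ and $\Xi_{t_j}$ of the $j$-th pair inside $\D$, avoiding the zeros of $F_j^2-V_j$, and compose them with $z_j$. We obtain functions $k_j$ and $\xi_j=\Xi(z_j,k_j,h_j)\neq0$ on a disc, with $k_j$ non constant and $h_j^2=k_j^2+V_j(z_j)$. If $V_j=0$ then $k_j=h_j$. Set
\begin{equation*}
x_j:=t_jk_j,\qquad E_j:=e^{x_j}.
\end{equation*}
By Proposition \ref{Flow}, $E_j\xi_j$ is algebraic over $\C(x_j)$. In particular, $E_j$ is algebraic over $\C(\lambda,x_j)$.

Relabel so that $x_1,\dots,x_d$ is a maximal subfamily which is $\mathbb{Q}$-linearly independent modulo constants. The field $\mathbb{F}$ generated over $\C$ by $\lambda$ and all the $z_j,k_j,h_j,E_j$ is algebraic over $\C(\lambda,x_1,\dots,x_d)$. By Ax's theorem, $(\lambda,x_1,\dots,x_d)$ is a transcendence basis of $\mathbb{F}$. If $d=r$, the $h_j$ would be algebraically independent over $\C(\lambda)$. Hence $d<r$ and
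\begin{equation*}
x_r=c+\sum_{i=1}^db_ix_i,\qquad c\in\C,\quad b_i\in\mathbb{Q},
\end{equation*}
where the $b_i$ are not all zero.

Let $\partial_0,\partial_1,\dots,\partial_d$ be the commuting derivations of $\mathbb{F}$ which extend the partial derivatives with respect to $\lambda,x_1,\dots,x_d$. Thus $\partial_0z_j=z_j'$, while $\partial_0$ kills every $x_j$ and therefore every $E_j\xi_j$. By \eqref{Deriv},
\begin{equation}\label{D0}
\frac{\partial_0E_j}{E_j}=\frac{k_j}{h_j}\,\frac{z_j'}{z_j},\qquad 1\leq j\leq r.
\end{equation}
Moreover, $E_r^N=e^{Nc}\prod_iE_i^{Nb_i}$ for a common denominator $N$ of the $b_i$. Every $\C$-derivation $\partial$ of $\mathbb{F}$ thus satisfies
\begin{equation}\label{Log}
\frac{\partial E_r}{E_r}=\sum_{i=1}^db_i\frac{\partial E_i}{E_i}.
\end{equation}

\emph{Step 1: only one $b_i$ is non zero.} Suppose that $b_1b_2\neq0$. The derivation $b_2\partial_1-b_1\partial_2$ kills $\lambda$ and $x_r$, hence $E_r$. Since $\partial_iE_j=0$ for distinct $i,j\in\{1,\dots,d\}$, formula \eqref{Log} gives
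\begin{equation*}
a:=\frac{\partial_1E_1}{E_1}=\frac{\partial_2E_2}{E_2}.
\end{equation*}
The second expression shows that $a$ belongs to the field $\mathbb{F}_1:=\ker\partial_1$. Now $x_1$ is transcendental over $\mathbb{F}_1$, and $E_1$ is algebraic over $\mathbb{F}_1(x_1)$, say of degree $n$. Its norm is a non zero rational function of $x_1$ with logarithmic derivative $na$. The logarithmic derivative of a rational function vanishes at infinity, so $a=0$.

Therefore $\partial_1E_1=0$. Applying $\partial_1$ to \eqref{D0}, we see that it kills $h_1^2/k_1^2=1+V_1(z_1)/k_1^2$, which forces $V_1=0$ and $h_1=k_1$. By \eqref{D0} again, $z_1/E_1$ is then killed by all of $\partial_0,\dots,\partial_d$, so it is a constant. This is absurd, since $ze^{-t_1F_1(z)}$ has a simple zero at the origin.

\emph{Step 2: the two term relation.} We may now assume that $x_r=c+bx_1$ with $b\neq0$. By \eqref{D0} and \eqref{Log},
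\begin{equation}\label{Two}
\frac{k_r}{h_r}\,\frac{z_r'}{z_r}=b\,\frac{k_1}{h_1}\,\frac{z_1'}{z_1}.
\end{equation}
After squaring, this reads
\begin{equation*}
k_r^2\big(k_1^2+V_1(z_1)\big)\Big(\frac{z_r'}{z_r}\Big)^2=b^2k_1^2\big(k_r^2+V_r(z_r)\big)\Big(\frac{z_1'}{z_1}\Big)^2.
\end{equation*}
Here $k_r=(c+bt_1k_1)/t_r$ and $k_1$ is transcendental over $\C(\lambda)$, so we may identify the coefficients of the powers of $k_1$. The leading ones give
\begin{equation*}
\frac{z_r'}{z_r}=\frac mn\,\frac{z_1'}{z_1},\qquad\frac mn=\pm b,
\end{equation*}
with coprime integers $m\neq0$ and $n>0$. What remains is $k_r^2V_1(z_1)=k_1^2V_r(z_r)$. Hence either $V_1=V_r=0$, or $c=0$ and $t_r^2V_r(z_r)=b^2t_1^2V_1(z_1)$. In the first case, \eqref{Two} gives $m/n=b$. In the second, it gives $t_rh_r=(m/n)t_1h_1$.

Write $z_1=v^n$, so that $z_r=\gamma v^m$ for a constant $\gamma\neq0$. In both cases we have obtained, for $v$ in a non empty open set,
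\begin{equation}\label{Functional}
t_rF_r(\gamma v^m)=\frac mn\,t_1F_1(v^n)+c,\qquad t_r^2V_r(\gamma v^m)=\frac{m^2}{n^2}\,t_1^2V_1(v^n),
\end{equation}
with $c=0$ unless $V_1=0$.

\emph{Step 3: $m=n=1$.} Suppose first that $m<0$. If $V_1\neq0$, the poles of the second identity give $|\gamma|=1$, which contradicts $|z_1|,|z_r|<1$. If $V_1=0$, the two sides of the first identity are holomorphic on $\{|\gamma v^m|<1\}\cup\{\infty\}$ and on $\D$ respectively. These domains cover the Riemann sphere and meet along an annulus, so $F_1$ is constant. This is impossible since the pair is not free.

Thus $m>0$, and \eqref{Functional} holds on a disc centred at $v=0$. All the exponents occurring in $F_1-1$ or in $V_1$ are then multiples of $m$, and those occurring in $F_r-1$ or in $V_r$ are multiples of $n$. By aperiodicity, $m=n=1$. Taking $v=0$ gives $c=t_r-t_1$. If $V_1\neq0$, we deduce that $t_r=t_1$, and the poles give $\gamma=\pm1$. In all cases, \eqref{Link} follows.
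\end{proof}

\begin{cor}\label{One}
Let $(P,Q)$ be admissible and let $t>0$. If $z_1,\dots,z_r$ are distinct non constant algebraic functions with values in $\D\setminus\{0\}$, then $H_t(z_1),\dots,H_t(z_r)$ are algebraically independent over $\C(\lambda)$.
\end{cor}
\begin{proof}
Here \eqref{Link} says that $\gamma^n=1$ for every exponent $n$ occurring in $H_t-1$ or in $V$. Hence $\gamma=1$ and $z_i=z_j$.
\end{proof}

\section{Transferring relations from a single time}
We first show that periodic pairs and free pairs satisfy accidental identities. For free pairs, the idea comes from L\"owner's lemma, according to which an inner function maps harmonic measures to harmonic measures.

\begin{pro}\label{Counter}
If $(P,Q)$ is periodic or free, there exist self-adjoint $p,q\in\mathcal{R}$ with $\chi_p\neq\chi_q$ such that $p(P,Q_t)$ and $q(P,Q_t)$ have the same distribution for every $t\geq0$.
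\end{pro}
\begin{proof}
If $H_t(\omega z)=H_t(z)$, the unitary operators $RS_t$ and $\omega RS_t$ have the same distribution, where $S_t:=2Q_t-{\bf 1}$. In the periodic case we may thus take $p=Y$ and $q=(\omega RS+\overline\omega SR)/2$. Their eigenvalues at $y=1$ are $1$ and $\mathrm{Re}(\omega)\neq1$ respectively.

Assume now that the pair is free, so that its distribution does not depend on $t$. Put $\varrho:=\sqrt{(1-\alpha^2)(1-\beta^2)}$. By \eqref{Herglotz} and $H^2=1+V$, the Cauchy transform of $\mu$ is
\begin{equation*}
\frac{\sqrt{(y+\alpha\beta)^2-\varrho^2}}{y^2-1}.
\end{equation*}
Make the substitution $y=-\alpha\beta+\varrho J(v)$, $|v|\leq1$. The continuous part of $\mu$ is the image of the measure $\Omega(v)\,dv/(2\pi iv)$ on the unit circle, where
\begin{equation*}
\Omega(v):=\frac{\varrho^2I(v)^2}{y^2-1}.
\end{equation*}
This rational function is regular at $0$ and on the circle. Its poles in $\D$ are real and simple, and they correspond to the atoms of $\mu$. Let $\Theta$ be the real Blaschke product with simple zeros at $0$ and at these poles. By Cauchy's theorem, $\oint\Theta^n\Omega\,dv/v=0$ for all $n\geq1$. So $\Theta$ sends the above measure to a multiple of the Haar measure, and it sends the atoms to $0$. The same is then true of $\Theta^2$. Finally, $\Theta(1/v)=1/\Theta(v)$, so that
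\begin{equation*}
f_n(y):=\frac{1}{1+(\Theta(v)^n+\Theta(v)^{-n})^2},\qquad n=1,2,
\end{equation*}
are distinct rational functions of $y$ which map $\mathbb{R}$ into $[0,1]$. The expressions $p=f_1(Y)$ and $q=f_2(Y)$ have the required properties.
\end{proof}

We can now answer the question of the introduction.

\begin{teo}\label{Transfer}
Let $(P,Q)$ be an algebraic pair and fix $0<t<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $(P,Q)$ is non free and aperiodic.
\item[(ii)] Every relation satisfied by $(P,Q_t)$ is universal.
\item[(iii)] If $p,q\in\mathcal{R}$ are self-adjoint and $p(P,Q_t)$, $q(P,Q_t)$ have the same distribution, then $\chi_p=\chi_q$ and $\ell_p=\ell_q$.
\end{enumerate}
\end{teo}
\begin{proof}
Assume (i) and substitute \eqref{Gp} into \eqref{Relation}. For any pair with parameters $(\alpha,\beta)$, the left-hand side of \eqref{Relation} becomes
\begin{equation}\label{Reduced}
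\Psi(H(z_1),\dots,H(z_r)),
\end{equation}
where the $z_j$ are distinct non constant algebraic functions with values in $\D\setminus\{0\}$ and $\Psi$ is a polynomial with algebraic coefficients. Neither $\Psi$ nor the $z_j$ depend on the pair. If \eqref{Reduced} vanishes for $H=H_t$, then $\Psi=0$ by Corollary \ref{One}, which proves (ii). Next, (ii) applied to $G_p=G_q$ implies (iii) by Corollary \ref{Equi}. Finally, (iii) implies (i) by Proposition \ref{Counter}.
\end{proof}

\begin{rem}
Without algebraicity, (i) does not imply (ii). Indeed, fix $t$ and define $H_0$ by $H_0(ze^{-t(1+\varepsilon z)})=1+\varepsilon z$. For small $\varepsilon>0$, this function is holomorphic on $\D$, with real coefficients and positive real part. It is therefore the Herglotz function of a direct integral of the pairs \eqref{Model}, for which $\alpha=\beta=0$. This pair is non free and aperiodic, yet $H_t(z)=1+\varepsilon z$ is algebraic.
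\end{rem}

\begin{rem}
In Proposition \ref{Counter}, $p$ and $q$ are polynomials for periodic pairs, which include the free pairs with $\alpha\beta=0$. For free pairs with $\alpha\beta\neq0$ we used rational expressions, and we do not decide whether polynomial examples exist.
\end{rem}

\section{Recovering the time, the pair and the polynomial}
We now compare two different liberation processes. By a \emph{change of variables} we mean one of the eight substitutions $(R,S)\mapsto(\pm R,\pm S)$ or $(\pm S,\pm R)$, performed on a pair and compensated in the expression evaluated at it. These substitutions preserve $\mathcal{R}$ and admissibility. They also commute with liberation at the level of joint distributions: this is clear for the signs, and for the exchange it follows from the symmetry of \eqref{PDE} in $(\alpha,\beta)$.

\begin{teo}\label{Rigidity}
Let $(P,Q)$ and $(\tilde P,\tilde Q)$ be admissible pairs, let $t,\tilde t>0$, and let $p,q\in\mathcal{R}$ be self-adjoint. Assume that $p(P,Q_t)$ and $q(\tilde P,\tilde Q_{\tilde t})$ have the same distribution and that its support is infinite. Then $t=\tilde t$. Moreover, after a change of variables in $(\tilde P,\tilde Q)$ and $q$, the two initial pairs have the same joint distribution, $\chi_p=\chi_q$ and $\ell_p=\ell_q$.
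\end{teo}
\begin{proof}
Let $F,V$ and $\tilde F,\tilde V$ be the functions $H,V$ of the two liberated pairs. By Proposition \ref{Cauchy},
\begin{equation}\label{Compare}
\rho_p-\frac12\sum_ie_i\frac{z_i'}{z_i}F(z_i)=\tilde\rho_q-\frac12\sum_j\tilde e_j\frac{w_j'}{w_j}\tilde F(w_j),
\end{equation}
and both sums are non empty because the support is infinite. Theorem \ref{Indep} links two of the terms. They cannot lie on the same side, as seen in the proof of Corollary \ref{One}. Hence $w_j=\gamma z_i$ for some $i,j$, and
\begin{equation}\label{Link2}
\tilde V(\gamma z)=V(z),\qquad\tilde F(\gamma z)-1=\theta\,(F(z)-1),\qquad\theta:=t/\tilde t.
\end{equation}
We claim that $\gamma=\pm1$ and $\theta=1$. If $V\neq0$ this is part of Theorem \ref{Indep}, so suppose that $V=\tilde V=0$.

Let $f(z,X)\in\C(z)[X]$ be such that $f(z_i,X)$ is the monic minimal polynomial of $\lambda$ over $\C(z_i)$. Some coefficient $g(z)$ of $f$ is non constant. Since $f$ divides both $\chi_p(J(z),X)$ and $\chi_q(J(\gamma z),X)$, the function $g$ is real on the circles $|z|=1$ and $|\gamma z|=1$. Reflecting in both circles gives $g(|\gamma|^2z)=g(z)$, whence $|\gamma|=1$. By \eqref{Link2}, $\gamma^n$ is real for every exponent $n$ occurring in $F-1$, so $\gamma=\pm1$ by aperiodicity.

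Changing $\tilde R$ into $-\tilde R$ if necessary, we may take $\gamma=1$, so that $\tilde F=\theta F+1-\theta$. Then \eqref{Compare} is an affine relation between values of $F$ alone. By Corollary \ref{One}, its constant term vanishes:
\begin{equation*}
\rho_p=\tilde\rho_q-\frac{1-\theta}{2}\sum_j\tilde e_j\frac{w_j'}{w_j}.
\end{equation*}
If $\theta\neq1$, the last sum is a rational function. Apply Proposition \ref{Cauchy} to $q$ and to a free pair with traces $1/2$, for which $H=1$ and $\mu$ has support $[-1,1]$. The resulting Cauchy transform is rational, so the distribution \eqref{Law} has finite support. The eigenvalues of $q[y]$ are then constant, and the second sum in \eqref{Compare} is empty. This contradiction proves the claim.

In all cases we may therefore assume that $t=\tilde t$, $\tilde F=F$ and $\tilde V=V$. The last equality means that $(\tilde\alpha,\tilde\beta)$ equals $\pm(\alpha,\beta)$ or $\pm(\beta,\alpha)$. A further change of variables, which does not affect $\tilde F$, gives $(\tilde\alpha,\tilde\beta)=(\alpha,\beta)$. The joint distributions now agree at time $t$, hence at time $0$, and Theorem \ref{Transfer} ends the proof.
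\end{proof}

In particular, we get the following statement on the free unitary Brownian motion itself.

\begin{cor}\label{Unitary}
Let $f,g$ be non constant rational functions which are finite and real on the unit circle, and let $s,t>0$. Then $f(U_t)$ and $g(U_s)$ have the same distribution if and only if $s=t$ and $g(z)=f(z^{\pm1})$.
\end{cor}
\begin{proof}
The condition is sufficient since $U_t$ and $U_t^{\star}$ have the same distribution. Conversely, take $P=Q$ of trace $1/2$. Then $RS_{t/2}$ is distributed as $U_t$ (\cite{DHH}), whose spectrum contains an arc (\cite{Bia}). If $M$ is the denominator of $f$, then $M(z)M(1/z)$ is a polynomial in $J(z)$ without zeros in $[-1,1]$. Thus $f(RS)$ is a self-adjoint element of $\mathcal{R}$, with eigenvalues $f(z)$ and $f(1/z)$ at $y=J(z)$, and likewise for $g$. The changes of variables which preserve the distribution of $(P,P)$ send $RS$ to $(RS)^{\pm1}$, so the result follows from Theorem \ref{Rigidity}.
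\end{proof}

\section{Arbitrary initial pairs}
We finally drop the algebraicity assumption. In exchange, we consider only linear relations, such as those of \cite{DH}, and we let the time vary.

\begin{teo}\label{General}
For any pair $(P,Q)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $(P,Q)$ is non free and aperiodic.
\item[(ii)] Every linear relation, not depending on $t$, which is satisfied by $(P,Q_t)$ for an unbounded set of times $t$ is universal.
\end{enumerate}
\end{teo}

Proposition \ref{Counter} shows that (ii) implies (i), so assume (i) from now on. The proof relies on a lemma, for which we need some notation. For $z$ in a closed disc $|z|\leq\rho<1$ and $k$ near $1$, let
\begin{equation*}
h(z,k):=\sqrt{k^2+V(z)},\qquad A(z,k):=\Xi(z,k,h(z,k)),
\end{equation*}
where $h(\cdot,1)$ is the Herglotz function of the free pair. By \eqref{Quadratic}, $1/A$ is holomorphic, and it vanishes exactly at $z=0$. Use $\zeta=1/\Xi_0(z)$ as a local coordinate at the origin and write $K_0=1+\kappa(\zeta)$. Since the pair is not free, $\kappa$ has a zero of finite order $m\geq1$, so there is a conformal germ $x\mapsto\zeta(x)$ with $\kappa(\zeta(x))=x^m$.

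\begin{lem}\label{Nodes}
Let $z_1,\dots,z_r$ be distinct points of $\D\setminus\{0\}$ and put $A_j:=A(z_j,\cdot)$. Then the $rm$ germs
\begin{equation*}
B_{j,\omega}(x):=\frac{1}{\zeta(\omega x)A_j(1+x^m)},\qquad 1\leq j\leq r,\quad\omega^m=1,
\end{equation*}
are distinct.
\end{lem}
\begin{proof}
After rotating $x$, a coincidence reads $\zeta(x)A_i(1+x^m)=\zeta(\omega x)A_j(1+x^m)$. Multiplying these identities over the points $\omega^lx$, $0\leq l<m$, gives $A_i^m=A_j^m$. So $A_i/A_j$ is constant, and letting $x\to0$ we find
\begin{equation*}
A_i=\omega A_j,\qquad\zeta(\omega x)=\omega\zeta(x),\qquad\kappa(\omega\zeta)=\kappa(\zeta).
\end{equation*}
With $N(k):=(k^2-\alpha^2)(k^2-\beta^2)$, formula \eqref{Quadratic} yields
\begin{equation*}
A_j+\frac{N}{A_j}=2k^2J(z_j)+2\alpha\beta,\qquad\omega A_j+\frac{N}{\omega A_j}=2k^2J(z_i)+2\alpha\beta.
\end{equation*}
If $\omega=1$, then $z_i=z_j$ and $i=j$, as desired.

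If $\omega=-1$, adding the two equations gives $\alpha\beta=0$, so $V$ is even. Formula \eqref{Quadratic} for $\Xi_0$ reads $\zeta^{-1}+N(k)\zeta=2k^2J(z)$ with $k=1+\kappa(\zeta)$. Hence $z$ is an odd function of $\zeta$. Then $K_0$ and $H_0$ are even, which contradicts aperiodicity.

If $\omega^2\neq1$, solving the two equations shows that $A_j$ and $A_i$ are polynomials in $k$. This forces $V(z_l)=0$ and $A_l=k^2/z_l+\alpha\beta$ for $l=i,j$. Now $A_i=\omega A_j$ gives $\alpha\beta=0$, and then $V(z_j)=0$ gives $\alpha=\beta=0$. In this case $z=\zeta(1+\kappa(\zeta))^2$, so $H_0=K_0$ is invariant under $z\mapsto\omega z$. This again contradicts aperiodicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{General}]
Reduce the relation as in \eqref{Reduced} and fix a generic value of $\lambda$. It suffices to show that if $z_1,\dots,z_r$ are distinct points with $0<|z_j|<\rho$, and if
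\begin{equation}\label{Lin}
\sum_{j=1}^rc_jH_t(z_j)=c_0
\end{equation}
for an unbounded set of times, then $c_1=\dots=c_r=0$.

By Proposition \ref{Flow}, for small $z$ we have $H_t(z)=h(z,1+\kappa(\zeta))$, where $\zeta$ is the solution, vanishing at $z=0$, of
\begin{equation}\label{Implicit}
\zeta=\frac{a\,e^{-s\kappa(\zeta)}}{A(z,1+\kappa(\zeta))},\qquad a=e^{-t},\quad s=t.
\end{equation}
Regard $a$ and $s$ as independent parameters, and put $\zeta=av$ and $b=sa$. The equation for $v$ is holomorphic in $(z,v,a,b)$ and reduces to $v=1/A(z,1)$ at $a=b=0$. By the implicit function theorem, $h(z,1+\kappa(\zeta))$ is a holomorphic function $\mathcal{H}(z,a,b)$ for $|z|<\rho$ and small $(a,b)$. By analytic continuation in $z$, we get $H_t(z)=\mathcal{H}(z,e^{-t},te^{-t})$ for $|z|<\rho$ and large $t$.

A non zero convergent power series in $(a,b)$ cannot vanish at $(e^{-t},te^{-t})$ for arbitrarily large $t$, since its homogeneous part of lowest degree dominates. Hence \eqref{Lin} implies that $\sum_jc_j\mathcal{H}(z_j,a,sa)=c_0$ for every $s$ and small $a$. Apply Lagrange's inversion formula to \eqref{Implicit} and extract the coefficient of $a^ns^l$. With $h_j:=h(z_j,\cdot)$, we obtain
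\begin{equation*}
\mathop{\mathrm{Res}}_{\zeta=0}\ \sum_{j=1}^r\frac{c_j\,h_j'(1+\kappa)}{\big(\zeta A_j(1+\kappa)\big)^n}\,\kappa^l\,d\kappa=0,\qquad n\geq1,\quad l\geq0.
\end{equation*}
In the coordinate $x$, for which $\kappa=x^m$, this says that
\begin{equation*}
\sum_{j=1}^r\sum_{\omega^m=1}c_j\,h_j'(1+x^m)\,B_{j,\omega}(x)^n
\end{equation*}
has no pole at $x=0$, for every $n\geq1$. Take $rm$ consecutive values of $n$ and invert the corresponding Vandermonde matrix, which is possible by Lemma \ref{Nodes}. It follows that the order of the pole of each term $c_jh_j'(1+x^m)B_{j,\omega}(x)^n$ is bounded independently of $n$. But $B_{j,\omega}$ has a simple pole and $h_j'(1)=1/h_j(1)\neq0$. Therefore $c_j=0$ for all $j$.
\end{proof}

\end{document}
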